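# Robust Hardness of Evolutionarily Stable Strategies: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melissourgos and Spirakis state that a reduction from the complement of CLIQUE to the existence of an evolutionarily stable strategy (ESS) stays valid when its three payoff values $\tau,\rho,\lambda$ vary independently in explicit intervals. We show that the statement is false as printed, and we give short proofs of two corrected forms. The first keeps the reduction, the intervals for $\rho$ and $\lambda$, and the length of the interval for $\tau$. It translates that last interval, and it assumes at least $8x_0$ vertices, where $x_0\ge3$ is the exponent in the original statement. The second keeps all three printed intervals and pads the CLIQUE instance. Both rest on one observation: for $\tau<\rho$, the game of a graph with clique number $d$ has an ESS exactly when $d(\rho-\lambda)<\rho-\tau$.

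**Keywords:** Evolutionarily stable strategies, Computational complexity, Robust reduction, Clique number

## 1 Introduction

### 1.1 Evolutionary Stability and Perturbed Payoffs

Maynard Smith and Price [5] call a strategy evolutionarily stable if a population that plays it repels every sufficiently rare mutant. A mutant that does worse than the incumbents against an incumbent is repelled at once. If the two tie, the outcome depends on how each fares against a mutant.

*An example.* Suppose that an incumbent $a$ and a mutant $p$ earn the same against $a$. Against $p$, let the incumbent earn $\lambda$ and the mutant earn $\mu$. Then $p$ is repelled exactly when $\mu<\lambda$. In the games below the mutants come from probability distributions on the vertices of a graph, and the largest attainable $\mu$ is determined by the clique number. Perturbing the payoffs therefore only moves a threshold on the clique number.

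### 1.2 Previous Work

Etessami and Lochbihler [2] proved that deciding whether an ESS exists is both **NP**-hard and **coNP**-hard. Nisan [8] obtained **coDP**-hardness by a very simple reduction, and Conitzer [1] proved $\Sigma_2^P$-completeness. These results concern specific payoff values. For large games with independent random payoffs from a light-tailed distribution, Hart, Rinott and Weiss [3] showed that an ESS exists with probability tending to one.

The closest work is that of Melissourgos and Spirakis [6], whose statements we number as in the arXiv text of January 2017. They replace the three payoff values in the **coNP**-hardness reduction of [2] by parameters $\tau,\rho,\lambda$. Their main result, Theorem 4, gives a box of parameters throughout which the reduction is said to be valid. The argument optimises over the clique number and the target clique size, using partial derivatives, and then intersects a family of plane regions.

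### 1.3 Our Results

Theorem 4 of [6] cannot be proved as printed. For target clique size $4$ and any number $n\ge7$ of vertices, the reduction fails at every point of the box (Proposition 1). We prove the following in its place.

- Theorem 3 shows that the same reduction is robust in a translated box with the same side lengths, provided that $n\ge8x_0$. Some lower bound on $n$ is necessary, and adding isolated vertices meets this one.
- Theorem 4 shows that the printed box does support a robust reduction, for every $x_0\ge3$, once the instance is suitably padded. The hardness conclusion of [6] therefore holds with its own intervals.

As in [6], all entries that share a value are perturbed together.

The simplification is to leave $\lambda$ free and to record the exact condition for an ESS. Validity of the reduction then amounts to two linear inequalities in $(\tau,\rho,\lambda)$, which we check at two corners of the box. The optimisation and the geometry of [6] are not needed, and no result of that paper is assumed.

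The game, and the argument that leaves a single candidate ESS, come from [2] and [6]. The step about duplicate strategies also appears as Lemma 2 of [1]. Comparing a payoff with the Motzkin–Straus value is the idea behind both [2] and [8]. We include the classical proof of the Motzkin–Straus theorem [7], so that the only outside fact we use is the **NP**-hardness of CLIQUE [4].

Section 2 finds the exact condition. Section 3 states the intervals of [6] and gives the counterexample. Section 4 proves the corrected theorems, and Section 5 concludes.

### 1.4 Definitions and Notation

**Background from game theory.** A symmetric two-player game is specified by the payoff matrix of the row player. We write $U(s,t)$ for the expected payoff of the mixed strategy $s$ against $t$. Every pure strategy in the support of a best response is itself a best response.

**Definition 1 (ESS).** A mixed strategy $s$ is an ESS if it is a best response to itself and $U(s,t)>U(t,t)$ for every other best response $t$ to $s$. The ESS problem asks whether a given game with rational payoffs has an ESS.

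**Background from graph theory.** Graphs $G=(V,E)$ are finite, simple and nonempty. We write $n$ for the number of vertices and $d$ for the clique number. CLIQUE asks whether $d\ge k$. We assume $2\le k\le n$ throughout, since the other instances are trivial. For a probability distribution $p$ on $V$, let

$$q(p)=\sum_{(i,j):\ ij\notin E}p_ip_j ,$$

where the sum is over ordered pairs and includes those with $i=j$.

**Theorem 1 (Motzkin and Straus [7]).** *The minimum of $q$ is $1/d$.*

*Proof.* Choose a minimiser $p$ with smallest support. Suppose that the support contains distinct nonadjacent vertices $i$ and $j$. Moving mass $\varepsilon$ from $j$ to $i$ changes $q$ by an affine function of $\varepsilon$, because the coefficient of $\varepsilon^2$ is $1+1-2=0$. So we can move all the mass of one of these vertices to the other without increasing $q$, contrary to the choice of $p$.

Hence the support is a clique, and $q(p)=\sum_i p_i^2\ge1/d$ by Cauchy–Schwarz. The uniform distribution on a maximum clique attains $1/d$. ∎

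## 2 Robust Reductions

**Definition 2 (Robustness, after [6]).** Consider a reduction whose output matrix has entries labelled $\tau$, $\rho$ or $\lambda$. It is *robust* in a product of three intervals if it is valid for every assignment of values from these intervals to the three labels.

### 2.1 The Reduction from the Complement of CLIQUE to ESS

The game $\Gamma(G)=\Gamma_{\tau,\rho,\lambda}(G)$ of [6] has pure strategies $V\cup\{a,b,c\}$ and the following payoffs to the row player.

| | $a$ | $b$ or $c$ | $j\in V$ |
|---|---|---|---|
| $a$ | $\rho$ | $\tau$ | $\lambda$ |
| $b$ or $c$ | $\tau$ | $\tau$ | $\rho$ |
| $i\in V$ | $\rho$ | $\tau$ | $\rho$ if $ij\in E$, otherwise $\tau$ |

In particular, $U(p,p)=\rho-(\rho-\tau)q(p)$ for every distribution $p$ on $V$.

**Theorem 2.** *Let $\tau,\rho,\lambda$ be real numbers with $\tau<\rho$. Then $\Gamma(G)$ has an ESS if and only if*

$$d(\rho-\lambda)<\rho-\tau .$$

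*Proof.* We first show that an ESS $s$ must equal $a$. The rows $b$ and $c$ are identical. If $s$ used either of them, redistributing their mass would give $t\ne s$ with $U(t,\cdot)=U(s,\cdot)$, which Definition 1 forbids. Also, $s$ is not supported on $V$, since then $U(s,s)<\rho=U(b,s)$. So $a$ is in the support of $s$ and is a best response to $s$. As $U(s,a)=\rho=U(a,a)$, Definition 1 forces $s=a$.

The strategy $a$ is a best response to itself. The other best responses to $a$ are the strategies $t=(1-r)a+rp$, where $0<r\le1$ and $p$ is a distribution on $V$. Since $U(p,a)=U(a,a)$ and $U(a,p)=\lambda$,

$$U(t,t)-U(a,t)=r\bigl(U(p,t)-U(a,t)\bigr)=r^2\bigl(\rho-\lambda-(\rho-\tau)q(p)\bigr).$$

By Theorem 1, this is negative for all such $t$ exactly when $\rho-\lambda<(\rho-\tau)/d$. ∎

### 2.2 The Exact Region of Validity

Call $(\tau,\rho,\lambda)$ *valid for $(n,k)$* if, for every graph $G$ on $n$ vertices, $\Gamma(G)$ has an ESS exactly when $G$ has no clique of size $k$.

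**Corollary 1.** *A triple satisfies $\tau<\rho$ and is valid for $(n,k)$ if and only if*

$$(k-1)(\rho-\lambda)<\rho-\tau\le k(\rho-\lambda).\tag{1}$$

*Proof.* Inequalities (1) give $\rho>\lambda$ and then $\rho>\tau$. They also show that the condition of Theorem 2 holds for $d\le k-1$ and fails for $d\ge k$. For the converse, apply Theorem 2 to graphs with clique numbers $k-1$ and $k$. ∎

## 3 The Intervals of Melissourgos and Spirakis

Let $x=x_0\ge3$ and $x<x_1<x\log_n(n+1)$. Put

$$\lambda_0=1-k^{-x},\qquad \lambda_1=1-k^{-x_1},\qquad \rho_0=1+\frac{2^{-x}-n(n+1)^{-x}}{n-1},$$

$$D=n^{1-x_1}-n(n+1)^{-x}.$$

Choose $0<A<D/(n-1)$ and let $B=D-(n-1)A$. These are the parameters of [6, Theorem 4]. We call such choices of $x_1$ and $A$ *admissible*. For $m\in\{k,n\}$, define

$$\tau_m=1-m^{1-x_1}-(m-1)(\rho_0-1)$$

and the box

$$R_m:\qquad \tau\in[\tau_m,\ \tau_m+B),\qquad \rho\in(\rho_0,\ \rho_0+A),\qquad \lambda\in[\lambda_0,\ \lambda_1].$$

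Since $\tau_n=1-2^{-x}-D$, the box printed in [6] is $R_n$. Theorem 4 of that paper asserts that every triple in $R_n$ is valid for $(n,k)$.

We need three simple bounds. Bernoulli's inequality and the choice of $x_1$ give

$$1-\frac xn\le\Bigl(\frac n{n+1}\Bigr)^x<n^{x-x_1}\le k^{x-x_1}<1 .$$

Any two terms of this chain differ by at most $x/n$. Together with $\bigl(\frac{n+1}2\bigr)^x>\bigl(\frac{n+1}2\bigr)^2\ge n$, this yields

$$0<D\le xn^{-x},\qquad 0<\lambda_1-\lambda_0\le\frac xn\,k^{-x},\qquad \rho_0>1.\tag{2}$$

**Proposition 1.** *Let $k=4$, $n\ge7$ and $x_0\ge3$, and let $x_1,A$ be admissible. Then no triple in $R_n$ is valid for $(n,4)$.*

*Proof.* In $R_n$ we have $\tau<1-2^{-x}-(n-1)A<1<\rho<\rho_0+A$. Hence

$$\tau+3\rho<4-2^{-x}+\frac{3\cdot2^{-x}}{n-1}\le4-2^{-x-1}\le4-4^{1-x}\le4\lambda .$$

This violates the right inequality in (1). ∎

For a numerical instance, let $G$ be $K_4$ with three isolated vertices, and take $x_0=3$, $x_1=3.1$ and $A=0.0002$. The triple $(\tau,\rho,\lambda)=(0.873,\ 1.0186,\ 63/64)$ lies in $R_7$. For distributions $p$ on $V$, the largest value of $U(p,p)$ is $(\tau+3\rho)/4=0.9822<63/64$. So $a$ is an ESS although $G$ has a clique of size $4$.

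The same triple contradicts [6, Theorem 3]. The error is in Case 2 of Lemma 2 there, which maximises $(1-\rho)(k-1)+1-k^{1-x}$ by taking $k$ as large as possible. That step is justified for $\rho\le1$, but here $\rho>1$.

## 4 Our Main Result

The first correction replaces $\tau_n$ by $\tau_k$.

**Theorem 3.** *Let $x_0\ge3$, $n\ge8x_0$ and $2\le k\le n$, and let $x_1,A$ be admissible. For every $(\tau,\rho,\lambda)\in R_k$ and every graph $G$ on $n$ vertices, $\Gamma(G)$ has an ESS if and only if $G$ has no clique of size $k$. That is, the reduction of [6] is robust in $R_k$.*

*Proof.* We verify (1). Since $\tau_k=k\lambda_1-(k-1)\rho_0$, we have

$$\tau+(k-1)\rho\ge k\lambda_1\ge k\lambda,$$

which is the right inequality.

The left inequality reads $\tau+(k-2)\rho<(k-1)\lambda$. As $B+(k-2)A\le D$, we have $\tau+(k-2)\rho<k\lambda_1-\rho_0+D$. So it suffices to prove

$$k(\lambda_1-\lambda_0)-k^{-x}+D\le\rho_0-1.\tag{3}$$

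Put $z=kx/n$. By (2) and the inequality $z-1\le z^x$, the left side of (3) is at most

$$k^{-x}(z-1)+xn^{-x}\le(x/n)^x+xn^{-x}.$$

The right side of (3) is at least $2^{-x}/n-n^{-x}$. Now (3) follows from

$$\Bigl(\frac xn\Bigr)^x+\frac{x+1}{n^x}\le2\Bigl(\frac xn\Bigr)^x\le\frac{2x}{n}\,8^{1-x}\le\frac{2^{-x}}n ,$$

where we used, in order, $x+1\le x^x$, $n\ge8x$ and $16x\le4^x$. ∎

*Remark.* No choice of interval for $\tau$ (with $\tau<\rho$) removes the need for a lower bound on $n$. Take $n=3$, $k=2$, $x_0=8$ and $x_1=10$. If (1) holds at both $\lambda_0$ and $\lambda_1$ for the same $\tau$ and $\rho$, then $\rho>2\lambda_1-\lambda_0=1+2^{-9}$. This fails for $\rho$ near $\rho_0$, because $\rho_0<1+2^{-9}$.

The second correction leaves the printed intervals as they are. For fixed $k$ and large $n$, the box $R_n$ shrinks to the point $(1-2^{-x},\,1,\,1-k^{-x})$. By Theorem 2, the game at that point compares the clique number with $(k/2)^x$ rather than with $k$. We pad the instance to match this threshold.

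Given a CLIQUE instance $(G,\ell)$ with $\ell\ge2$, let $k=2\ell$ and $M=\lfloor\ell^x+\frac12\rfloor$. Take two copies of $G$ and a clique on $M+1-2\ell$ vertices, and insert all edges between different parts. Then add $\lceil k^{2x}\rceil$ isolated vertices, and call the resulting graph $H$.

**Theorem 4.** *Let $x_0\ge3$, let $H$ and $k$ be as above, let $n$ be the number of vertices of $H$, and let $x_1,A$ be admissible. For every $(\tau,\rho,\lambda)$ in the printed box $R_n$, the game $\Gamma(H)$ has an ESS if and only if $G$ has no clique of size $\ell$.*

*Proof.* If $G$ has clique number $d$, then $H$ has clique number $M+1+2(d-\ell)$. This is at most $M-1$ when $d<\ell$, and at least $M+1$ otherwise.

By (2), each of $1-2^{-x}-\tau$, $\ \rho-1$ and $\lambda-\lambda_0$ lies in $[0,1/n]$. For the second of these, use $\rho-1<(2^{-x}+D)/(n-1)$. So $\rho-\tau$ is within $2/n$ of $2^{-x}=\ell^xk^{-x}$, and $\rho-\lambda$ is within $1/n$ of $k^{-x}$. For $w=M\pm1$ it follows that

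$$\bigl|(\rho-\tau)-w(\rho-\lambda)-k^{-x}(\ell^x-w)\bigr|\le\frac{w+2}{n}\le\frac{2\ell^x}{k^{2x}}<\frac{k^{-x}}2 .$$

Since $\ell^x-(M-1)\ge\frac12$ and $\ell^x-(M+1)\le-\frac12$, we obtain

$$(M-1)(\rho-\lambda)<\rho-\tau<(M+1)(\rho-\lambda).$$

Finally, $\rho>1>\max\{\tau,\lambda\}$, so Theorem 2 gives the claim. ∎

**Corollary 2.** *For every fixed integer $x_0\ge3$, the ESS problem is **coNP**-hard on the games $\Gamma$ with payoff values in the boxes $R_k$, and also on those with payoff values in the printed boxes $R_n$.*

*Proof.* For $R_k$, add isolated vertices until $n\ge8x_0$ and use Theorem 3. For $R_n$, build $H$ in polynomial time and use Theorem 4. In either case, any polynomial-time rule that picks a rational point of the box gives a reduction from the complement of CLIQUE.

Such a rule exists. Define $x_1$ by $n^{x_1}=n^{x_0}+1$, and take $A=D/(2n-2)$. Then $\rho_0$, $A$ and $B$ are positive rationals with $O(\log n)$ bits. Take $\lambda=\lambda_0$ and $\rho=\rho_0+A/2$. For $\tau$, take a rational within $B/4$ of the midpoint of its interval. ∎

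## 5 Conclusions and Further Work

For $\tau<\rho$, the reduction of [6] is valid precisely in the region (1). The printed box need not meet this region, but its translate $R_k$ lies inside it when $n\ge8x_0$. After padding, the printed box also yields a robust reduction. Our arguments depend on exact ties between entries with the same label, so they say nothing about independent perturbations of individual entries. It would be interesting to find a similarly explicit region of validity for the $\Sigma_2^P$-hardness reduction of [1].
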